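\documentclass{article}

\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Far}{Far}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\relint}{relint}

\begin{document}

\title{Deterministic Strategyproof Obnoxious Facility Location in Convex Bodies: A Characterization up to Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize, up to ties, the deterministic strategyproof mechanisms that locate an obnoxious facility in a convex body of $\R^d$, for agents who live in that body and maximize their Euclidean distance to the facility. The result holds in every dimension and assumes no efficiency, anonymity or continuity. Every such mechanism lets at most $d$ agents dictate orthogonal components of a tentative location, and then holds at most $d$ yes/no votes on reflecting it in perpendicular hyperplanes. Again up to ties, anonymous mechanisms for two or more agents are coordinatewise quota votes on a box, and group strategyproof mechanisms are dictatorial or two-valued. In the limit of many agents, quota votes attain the best deterministic approximation ratio on every convex body, and every achievable pair of robustness and consistency on hypercubes with a predicted corner. This best ratio is exactly $3$ on centrally symmetric bodies. On regular simplices it tends to $2+\sqrt3$ as the dimension grows.
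\end{abstract}

\section{Introduction}

Mechanism design without money \cite{PT} measures the welfare that must be given up to make agents truthful. \emph{Mechanism design with predictions} \cite{ABGOT} asks how much of this loss can be recovered from unreliable advice. In both settings, tight lower bounds often depend on having a list of all strategyproof mechanisms. For \emph{obnoxious facility location} \cite{CYZ}, where every agent wants the facility far away, such a list is available on a segment: a nonconstant deterministic strategyproof mechanism is a vote between two fixed points \cite{HD,IN,FS}.

Istrate and Bonchi\c{s} \cite{IB} took the problem to the square. By voting on each coordinate separately, with a bias $\lambda$ towards the prediction, they obtained a $\frac{3+\lambda}{1-\lambda}$-robust and $\frac{3-\lambda}{1+\lambda}$-consistent mechanism. It is strategyproof, but two agents can manipulate it together. They asked whether group strategyproofness can be restored, and what the optimal tradeoffs are in higher dimensions. Their lower bound uses the one-dimensional list, and so applies only to the segment.

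A more basic question lies behind theirs: \emph{apart from coordinatewise voting, what strategyproof mechanisms are there?} To our knowledge, the existing answers for convex regions of dimension above one concern discs and polygons, and assume Pareto optimality \cite{OPS13,OPS14}. They cannot give general lower bounds, since a good approximation mechanism need not be Pareto optimal. We answer the question for every convex body in every dimension, assuming strategyproofness alone.

\subsection{Contributions and Outline}

All mechanisms in this paper are deterministic. Our main result (Theorem~\ref{thm:main}) is that every strategyproof mechanism coincides with a \emph{mirror mechanism} (Algorithm~\ref{alg:mirror}) whenever all reports avoid an explicit null set. This set consists of the boundary of the body and of the points with more than one favorite outcome, and ``up to ties'' always refers to it. In particular, all that the agents decide jointly is at most $d$ bits, even when the mechanism has a continuum of outcomes.

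It follows that, up to ties, coordinatewise voting on some box is the only anonymous option for two or more agents. The manipulation found in \cite{IB} also turns out to be general: it affects every mechanism that is, up to ties, neither dictatorial nor two-valued (Theorem~\ref{thm:special}). For large populations, the search for an optimal mechanism reduces to choosing a box and at most $d$ quotas. On hypercubes this remains true with predictions (Theorem~\ref{thm:reduction}). We use the reduction to find the optimal limiting ratio on centrally symmetric bodies and, asymptotically in $d$, on regular simplices. We also obtain the guarantees of \cite{IB} by a group strategyproof mechanism on hypercubes of every dimension (Theorem~\ref{thm:ratios}). We do not compute the optimal tradeoff curve itself.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:idea} explains the plan of the main proof, which is given in Section~\ref{sec:main}. Sections~\ref{sec:special}--\ref{sec:ratios} derive the consequences. Related work and open problems are in Sections~\ref{sec:related} and~\ref{sec:conclusions}.

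\section{Preliminaries}
\label{sec:prelim}

Let $X\subset\R^d$ be a \emph{convex body}, that is, a compact convex set with nonempty interior. A \emph{mechanism} is a map $f:X^n\to X$, and an agent at $x$ has utility $|x-y|$ for the outcome $y$. The mechanism is \emph{strategyproof} if no agent can gain by misreporting, and \emph{group strategyproof} if no coalition can misreport so that all its members strictly gain. It is \emph{anonymous} if it is invariant under permutations of the agents.

The welfare of $y$ at the profile $\bx=(x_1,\dots,x_n)$ is $SW(y,\bx)=\sum_i|x_i-y|$. A mechanism has \emph{ratio} at most $\gamma$ if $SW(y,\bx)\le\gamma\, SW(f(\bx),\bx)$ for all $\bx$ and all $y\in X$. A mechanism with predictions specifies a strategyproof mechanism for each predicted location $p$, so we can study one $p$ at a time. It is \emph{$\gamma$-robust} if its ratio is at most $\gamma$. It is \emph{$\beta$-consistent} if $SW(p,\bx)\le\beta\, SW(f(\bx),\bx)$ whenever $p$ is optimal for $\bx$. On hypercubes, predictions are corners, as in \cite{IB}.

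An agent at $x$ ranks outcomes according to
\[
w(x,y)=\tfrac12|y|^2-\ip{x}{y}.
\]
For a bounded nonempty set $M$, let $\Far_M(x)$ be the set of points of $\overline M$ farthest from $x$, and put $u_M(x)=\sup_{y\in M}w(x,y)$. The function $u_M$ is convex and Lipschitz, and $\partial u_M(x)=-\conv\Far_M(x)$.

We write hyperplanes as $H=\{h=0\}$, where $h$ is affine with unit gradient $e$. \emph{Side $1$} of $H$ is $\{h>0\}$, \emph{side $0$} is $\{h<0\}$, and $\pi_H$ is the orthogonal projection onto $H$. If $h(a)=t$, then $a-2te$ is the reflection of $a$ in $H$, and
\begin{equation}\label{eq:reflect}
w(z,a-2te)-w(z,a)=2t\,h(z)\qquad\text{for all }z.
\end{equation}
A \emph{committee} is a monotone function $\phi:\{0,1\}^n\to\{0,1\}$ that depends on at least two variables.

We use basic distribution theory \cite{Hor}, the fixed point theorems of Brouwer and Kakutani, and the following classical facts.
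\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Subdifferentials of convex functions on an open convex set are additive. Limits of subgradients are subgradients, also when the functions converge locally uniformly. The subdifferential at a point is the convex hull of the limits of nearby gradients, which may be taken outside any given null set \cite{Roc,Cla}.
\item The points where the subdifferential of a convex function on $\R^d$ has dimension at least $j$ form a set of $\sigma$-finite $(d-j)$-dimensional Hausdorff measure \cite{AK}.
\item If a bounded vector field $y$ has locally bounded variation, then the limit $y^*(x)$ of its averages over small balls about $x$ exists $|Dy|$-almost everywhere, and $D(\frac12|y|^2)=\sum_c y_c^*Dy_c$. This is Vol'pert's chain rule \cite[Theorem 3.96]{AFP}.
\item A distribution on a sphere whose Funk transform (integration over equators) vanishes is odd \cite{Hel}.
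\end{enumerate}

\section{Results}
\label{sec:results}

\begin{definition}
A \emph{mirror mechanism} is a map $f:X^n\to X$ computed by Algorithm~\ref{alg:mirror} from the following data:
\begin{itemize}[leftmargin=*]
\item mutually orthogonal subspaces $V_1,\dots,V_n$ (possibly zero), a vector $c$ orthogonal to all of them, nonempty compact sets $M_i\subset V_i$, and selections $g_i(z)\in\Far_{M_i}(z)$;
\item hyperplanes $H_j=\{h_j=0\}$ with orthonormal normals $e_j$, numbers $t_j>0$ and committees $\phi_j$, for $j=1,\dots,k$, where $0\le k\le d$.
\end{itemize}
We require that $h_j(g(\bx))=t_j$ whenever $\phi_j(\bx)=1$. Thus a vote that passes reflects the facility in $H_j$.
\end{definition}

\begin{algorithm}
\SetKwInOut{Input}{Input}
\Input{$\bx=(x_1,\dots,x_n)\in X^n$.}
Let $g(\bx)=c+g_1(x_1)+\dots+g_n(x_n)$. \\
for $j:=1$ to $k$ \\
\hspace{5mm}the ballot of agent $i$ is the side of $H_j$ containing $x_i$ \\
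\hspace{10mm}(for $x_i\in H_j$ it is any fixed function of $x_i$). \\
\hspace{5mm}let $\phi_j(\bx)$ be the value of $\phi_j$ on these ballots. \\
return $g(\bx)-2\sum_j t_j\phi_j(\bx)e_j$.
\caption{A mirror mechanism.}
\label{alg:mirror}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $X\subset\R^d$ be a convex body and let $n\ge1$. Every mirror mechanism is strategyproof. Conversely, let $f:X^n\to X$ be strategyproof, and let $D$ be the set of interior points of $X$ that have a unique farthest point in the closure of the range of $f$. Then $X\setminus D$ has measure zero, and $f$ coincides on $D^n$ with a mirror mechanism.
\end{theorem}

\begin{remark}
The subspaces $V_i$ need not be orthogonal to the $e_j$. On $[-2,2]^2$, let agent~1 choose from $\{(-1,1),(1,1),(0,1.2)\}$, and reflect her choice in the horizontal axis if all agents are above that axis. She chooses $(0,1.2)$ only from locations below the axis, where she blocks the vote. So this is a mirror mechanism, with $V_1=\R^2$ and five outcomes.
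\end{remark}

\begin{remark}\label{rem:outside}
It is essential that the facility lies in the convex region where the agents live. Suppose instead that three agents live in a small disc about $(2,0)$, and that we return the median of the points $-x_i/|x_i|$ along the unit circle. Preferences on the relevant arc are single-peaked, so this is strategyproof. Yet the agents jointly choose from a continuum.
\end{remark}

A \emph{quota mechanism} is given by a box with vertices $b\pm t_1e_1\pm\dots\pm t_ke_k$ in $X$, where the $e_j$ are orthonormal and $t_j>0$, and by quotas $q_j\in[0,1]$. It takes the $j$-th sign to be minus if the fraction of agents with $\ip{x_i-b}{e_j}>0$ exceeds $q_j$, plus if it is below $q_j$, and a fixed sign if it equals $q_j$. It is defined for every $n$, is anonymous, and is strategyproof by \eqref{eq:reflect}. The coordinatewise mechanism of \cite{IB} is an example.

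\begin{theorem}\label{thm:special}
Let $f$ be strategyproof and let $D$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $f$ is anonymous and $n\ge2$, it coincides on $D^n$ with a quota mechanism.
\item If $f$ is group strategyproof, then on $D^n$ it depends on only one agent or takes at most two values.
\end{enumerate}
\end{theorem}

In large populations, neither the identities of the agents nor the treatment of ties can improve on quotas.

\begin{theorem}\label{thm:reduction}
Let $f_n:X^n\to X$ be strategyproof mechanisms, given for infinitely many $n$, with ratios at most $\gamma+o(1)$. Then some quota mechanism has ratio at most $\gamma$ for every number of agents. If $X$ is a hypercube and the $f_n$ are also $(\beta+o(1))$-consistent for a predicted corner $p$, this quota mechanism can be chosen to be $\beta$-consistent.
\end{theorem}

Consequently, the optimal ratio of strategyproof mechanisms on $X$ has a limit $\gamma^*(X)$ as $n\to\infty$.

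\begin{theorem}\label{thm:ratios}
Every convex body $X$ has $\gamma^*(X)\ge3$. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $X$ is centrally symmetric, then $\gamma^*(X)=3$. If in addition the prediction $p$ is a farthest point from the center (for instance a corner of a hypercube), then for each $\lambda\in[0,1)$ there is a group strategyproof mechanism that is $\frac{3+\lambda}{1-\lambda}$-robust and $\frac{3-\lambda}{1+\lambda}$-consistent.
\item If $X$ is a regular simplex of dimension $d\ge3$, then
\[
(2+\sqrt3)\sqrt{1-\tfrac{4}{d+1}}\le\gamma^*(X)\le2+\sqrt3 .
\]
\end{enumerate}
\end{theorem}

\section{Proof Idea for Theorem~\ref{thm:main}}
\label{sec:idea}

When an agent crosses a hyperplane at a typical point and the outcome jumps, she is indifferent between the two outcomes, so the jump is a reflection. If other agents can influence the jump, we call the hyperplane a \emph{mirror}. A fixed point argument shows that every mirror passes through the center $o$ of the smallest ball containing the range. Mirrors therefore cross, and this forces them to be perpendicular.

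The main difficulty is to exclude every other kind of interaction between agents, such as the continuous one in Remark~\ref{rem:outside}. It is enough to do so for two agents. We use a Fourier transform to encode their interaction as a distribution on hyperplanes, and we show that all hyperplanes in its support pass through $o$. We can then zoom in without changing the interaction. After two zooms (the second is needed when $o$ is on the boundary), the agents range over all of $\R^d$ and the outcomes lie on a sphere. Opposite preferences are now available. By placing the two agents at nearly opposite points, we show that they interact only through mirrors.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

For a mirror mechanism, \eqref{eq:reflect} and the orthonormality of the $e_j$ give
\begin{equation}\label{eq:split}
w(z,f(\bx))=w(z,g(\bx))+2\sum_j t_j\phi_j(\bx)h_j(z).
\end{equation}
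The first term is $w(z,g_i(x_i))$ plus a quantity independent of $x_i$. If agent $i$ is at $z$, she maximizes every term by reporting $z$. This proves strategyproofness. The rest of the section proves the converse.

\subsection{Menus}

Since we will rescale mechanisms, we work with slightly more general objects. A \emph{rule} is a bounded strategyproof map $f:E^n\to\overline\Omega$, where $\Omega\subset\R^d$ is nonempty, open and convex, and $E\subset\Omega$ has full measure. Let $R$ be its range, and put
\[
u=u_R,\qquad \Far=\Far_R,\qquad \Phi=\conv\Far=-\partial u,\qquad S=\nabla^2u .
\]
Here $S$ is a matrix-valued measure. Let $D$ be the set of $x\in E$ where $u$ is differentiable, and write $y(x)=-\nabla u(x)$. The set $D$ has full measure in $\Omega$.

Moving the agents to $x$ one at a time never decreases $w(x,f)$. Hence $f(x,\dots,x)\in\Far(x)$, and merging several agents into one gives a rule with the same $u$ on $\Omega$. For the same reason, restricting a mechanism to the interior of $X$ gives a rule whose set $D$ is the one in Theorem~\ref{thm:main}.

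When the other reports are fixed, agent $i$ has a \emph{menu} $M=f(E,\bx_{-i})$, and we call $v=u_M$ her \emph{menu function}. Strategyproofness gives
\begin{equation}\label{eq:menu}
v(x_i)=w(x_i,f),\qquad -f\in\partial v(x_i).
\end{equation}
A \emph{summand} is a convex function $v$ such that $u-v$ is also convex on $\Omega$. By (F1), summands are differentiable on $D$.

\begin{lemma}\label{lem:slide}
A two-agent rule $f(x,z)$ is Lebesgue measurable. The distributions $A=-D_xf$ and $B=-D_zf$ on $\Omega^2$ are symmetric and positive semidefinite. For $0<t\le1$ and $L_t(x,z)=(x,x+t(z-x))$ we have $A\circ L_t=A$. Finally, $A(x,z)\preceq S(x)$.
\end{lemma}

\begin{proof}
Let $U(\cdot,z)$ and $V(x,\cdot)$ be the menu functions. For $x\in E$, the map $f(x,\cdot)$ is almost everywhere a gradient, so $U(x,z)=w(x,f(x,z))$ is measurable in $z$. Since $U$ is continuous in $x$, it is jointly measurable, and so is $V$. By Fubini's theorem, $f=-\nabla_xU=-\nabla_zV$ almost everywhere. This gives the first two claims.

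Apply $\partial_{x_a}\partial_{z_b}$ to the identity $U-V=\ip{z-x}{f}$. The first derivatives of $f$ cancel, leaving $\sum_c(z_c-x_c)\partial_{x_a}\partial_{z_b}f_c=0$. Since $\partial_{z_b}f_c=\partial_{z_c}f_b$, this says $(z-x)\cdot\nabla_zA=0$, and so $A\circ L_t=A$. By the chain rule,
\[
-D_x(f\circ L_t-f)=(1-t)\,B\circ L_t\succeq0 .
\]
If $x\in D$ and $z'\to x$ in $E$, then $f(x,z')\to y(x)$, because $w(z',f(x,z'))\ge w(z',f(x,x))$. Letting $t\to0$ along a sequence therefore gives $S-A\succeq0$.
\end{proof}

\begin{lemma}\label{lem:summand}
If all other agents report points of $D$, the menu function of an agent is a summand.
\end{lemma}

\begin{proof}
First let $n=2$. By Lemma~\ref{lem:slide}, $U(\cdot,z)$ is a summand for almost every $z$. Symmetrically, $V(x,\cdot)$ is a summand for almost every $x$. For such $x$, the map $f(x,\cdot)$ is continuous at every $z\in D$. Hence $z_k\to z\in D$ implies $U(\cdot,z_k)\to U(\cdot,z)$ on a dense set, and thus on $\Omega$, since these functions are uniformly Lipschitz. So $U(\cdot,z)$ is a summand for every $z\in D$.

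For general $n$, merge the first $n-1$ agents. The two-agent case shows that fixing the last agent at a point of $D$ leaves a rule whose function $u$ is a summand of the original one. Its set $D$ therefore contains the original one, and we can iterate.
\end{proof}

A \emph{type} is a pair $(x,y)$ with $x\in\Omega$ and $y\in\Far(x)$, that is, a location together with a favorite outcome. We identify $x\in D$ with $(x,y(x))$. Then $D$ is dense in the set of types, because $y$ is the unique farthest point from $x+\epsilon(x-y)$.

\begin{lemma}\label{lem:types}
The restriction of $f$ to $D^n$ extends continuously to profiles of types. If all agents have type $(x,y)$, the outcome is $y$. For any types of the other agents, there is a summand $v$ such that \eqref{eq:menu} holds for all types of agent $i$.
\end{lemma}

\begin{proof}
Let $x_k,x_k'\in D$ tend to the same type $(x,y)$, and let $v_k$ be menu functions as in Lemma~\ref{lem:summand}. Along a subsequence, $v_k$ converges to a summand $v$. By (F1), every limit point of $(\nabla v_k(x_k),\nabla(u-v_k)(x_k))$ decomposes $-y$ in $\partial v(x)+\partial(u-v)(x)=\partial u(x)$. Since $\Far(x)$ lies on a sphere, $-y$ is an extreme point of this sum, so its decomposition is unique. The same applies to $x'_k$, and hence $\nabla v_k(x_k)-\nabla v_k(x_k')\to0$. Changing one agent at a time, we see that $f$ has a limit at every profile of types. The other claims follow by taking limits.
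\end{proof}

From now on we use this extension, and we take $E=D$ to consist of all points of $\Omega$ where $u$ is differentiable. This changes neither $u$ on $\Omega$ nor $f$ on the original $D^n$.

\subsection{Mirrors}

Let $H$ be a hyperplane meeting $\Omega$. Let $H^\circ$ be the set of points of $H\cap\Omega$ where $u|_H$ is differentiable; almost every point of $H\cap\Omega$ qualifies. For $x\in H^\circ$, the set $\Phi(x)$ is a point or a segment normal to $H$. In the latter case its ends are equidistant from $x$, so it is symmetric about $H$. Let $x^1$ and $x^0$ be the limits of the types at $x+\epsilon e$ and $x-\epsilon e$ as $\epsilon\downarrow0$.

Suppose agent $i$ switches from $x^0$ to $x^1$. Both outcomes lie in $-\partial v(x)$, which is contained in a translate of $\Phi(x)$. So the outcome changes by $-J_ie$, where $J_i\ge0$ by convexity of $v$. Both outcomes are equally far from $x$. Hence, if $J_i>0$, the switch reflects the outcome from $\{h=J_i/2\}$ to $\{h=-J_i/2\}$.

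\begin{lemma}\label{lem:jump}
When the other agents are in $D\setminus H$, the jump $J_i=J_i(x,\sigma_{-i})$ depends on their reports only through their sides $\sigma_{-i}\in\{0,1\}^{n-1}$.
\end{lemma}

\begin{proof}
Vary the report $z$ of one other agent, and let $v^0,v^1$ be her summands for the two types of agent $i$. By \eqref{eq:reflect} and \eqref{eq:menu}, on $D$ we have $v^1-v^0=J_ih$ and $\nabla(v^1-v^0)=J_ie$. So the locally Lipschitz function $(v^1-v^0)/h$ has zero gradient almost everywhere on each side of $H$, and is constant there.
\end{proof}

By continuity, the same formula holds for types that are limits of points on the given sides. We call $H$ a \emph{mirror} if some function $J_i(x,\cdot)$ is not constant.

\begin{lemma}\label{lem:vote}
For each mirror there are $t>0$ and a committee $\phi$ such that, for all $\bx\in(H^\circ)^n$ and $\sigma\in\{0,1\}^n$,
\[
h\big(f(x_1^{\sigma_1},\dots,x_n^{\sigma_n})\big)=t\,(1-2\phi(\sigma)).
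\]
Thus $J_i=2t$ when agent $i$ is pivotal for $\phi$, and $J_i=0$ otherwise.
\end{lemma}

\begin{proof}
The first difference of the left side in $\sigma_i$ is $-J_i(x_i,\sigma_{-i})$. Its second difference in $\sigma_i,\sigma_l$ therefore depends on $\bx$ only through $x_i$. It also depends on $\bx$ only through $x_l$, so it does not depend on $\bx$ at all. Since $H$ is a mirror, some second difference is nonzero.

Every switch fixes or reflects the outcome. So the formula holds for each $\bx$, with a number $t>0$ and a committee $\phi$ that may depend on $\bx$. No member of a committee is always pivotal, so $\min J_i(x_i,\cdot)=0$. The second differences thus determine all the $J_i$, and these determine $t$ and $\phi$.
\end{proof}

Giving all agents the same type shows that $\Phi(x)$ has length $2t$ for every $x\in H^\circ$. In particular, $D$ meets no mirror.

Let $o$ be the center of the smallest ball containing $R$. It minimizes the strictly convex function $u(x)+\frac12|x|^2$, so it is the only point with $o\in\Phi(o)$.

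\begin{lemma}\label{lem:center}
Let $H$ meet $\Omega$, let $t\ge0$, and consider the condition
\begin{equation}\label{eq:inv}
\pi_H\Phi(x)\pm te\subset\Phi(x).
\end{equation}
If it holds almost everywhere on a relatively open subset of $H\cap\Omega$, then it holds everywhere on that subset. If it holds on $H\cap\Omega$, then $o\in H$ and $o\pm te\in\overline\Omega$.
\end{lemma}

\begin{proof}
Up to sign and translation, $\pi_H\Phi$ is the subdifferential of $u|_H$. So the first claim follows from (F1).

For the second, fix $x_0\in H\cap\Omega$ and put $K=H\cap\conv\overline R$. Since $R\subset\overline\Omega$, the compact convex set $\epsilon x_0+(1-\epsilon)K$ lies in $H\cap\Omega$. By \eqref{eq:inv}, the correspondence $x\mapsto\epsilon x_0+(1-\epsilon)\pi_H\Phi(x)$ maps this set into itself, and Kakutani's theorem gives a fixed point. A limit $x^*\in H$ of such points, as $\epsilon\to0$, satisfies $x^*\pm te\in\Phi(x^*)\subset\overline\Omega$. Hence $x^*\in\Phi(x^*)$, and $x^*=o$.
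\end{proof}

\begin{lemma}\label{lem:perp}
The mirrors have a common point in $\Omega$ and are mutually perpendicular. In particular, there are at most $d$ of them.
\end{lemma}

\begin{proof}
Let $L$ be the span of their normals. By Lemma~\ref{lem:center}, all mirrors contain $o$, and $\overline\Omega$ contains a neighborhood of $o$ in $o+L$. Take $x_0\in\Omega$ and a small $\epsilon>0$. We can choose $b$ in that neighborhood so that $\epsilon x_0+(1-\epsilon)b\in o+L^\perp$. This point lies in $\Omega$ and on every mirror.

Let $H\ne H'$ be mirrors. All four quadrants that they determine meet $\Omega$. Choose distinct agents $i,l$ such that $i$ is pivotal for $\phi$ at some $\sigma$, and $l$ is pivotal for $\phi'$ at some $\sigma'$. Place $i$ in $H^\circ$ on side $\sigma_i'$ of $H'$, and $l$ in $H'^\circ$ on side $\sigma_l$ of $H$. Place everyone else in $D$ according to $\sigma$ and $\sigma'$. For both types of $l$, the outcome before the switch of $i$ lies in $\{h=t\}$. The switch of $l$ moves this outcome by $-2t'e'$. Hence $e\perp e'$.
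\end{proof}

\subsection{Two agents}

Call a map on $\Omega^2$ \emph{additive} if it has the form $g_1(x)+g_2(z)$ almost everywhere. Call it \emph{elementary} if it is an additive map plus finitely many terms
\begin{equation}\label{eq:term}
c_H\,e_H\,\mathbf 1[h_H(x)>0]\,\mathbf 1[h_H(z)>0],\qquad c_H\in\R .
\end{equation}

\begin{proposition}\label{prop:two}
Every two-agent rule is elementary.
\end{proposition}

The proof has five steps.

\medskip\noindent\textbf{Step 1: Encoding the interaction by hyperplanes.}
By Lemma~\ref{lem:slide}, $\cA(x,\theta)=A(x,x+\theta)$ is invariant under contractions of $\theta$. Extend it to $\Omega\times\R^d$ by dilation invariance. Put $\Lambda=\tr S$ and write $S=s(x)\Lambda$. Since $0\preceq A\preceq S$, we have
\begin{equation}\label{eq:density}
\cA=a(x,\theta)\,\Lambda(dx)\,d\theta,\qquad 0\preceq a(x,\theta)\preceq s(x).
\end{equation}
Because $D_xf$ and $D_zf$ are symmetric, both $\partial_{\theta_k}\cA_{ij}$ and $\partial_{x_k}\cA_{ij}$ are symmetric in $i,j,k$.

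Let $\widehat\cA(x,\nu)$ be the Fourier transform in $\theta$, and let $\mu$ be the restriction of $\tr\widehat\cA$ to $\nu\ne0$. The two symmetries give $|\nu|^2\widehat\cA_{ij}=\nu_i\nu_j\mu$ and $\nu_i\partial_{x_j}\mu=\sum_k\nu_k\partial_{x_k}\widehat\cA_{ij}$. Thus, for $\nu\neq0$,
\begin{equation}\label{eq:mu}
\widehat\cA=\frac{\nu\nu^T}{|\nu|^2}\,\mu,\qquad(\nu_i\partial_{x_j}-\nu_j\partial_{x_i})\mu=0 .
\end{equation}
Hyperplane sections of $\Omega$ are connected, so $\mu=m(\ip{x}{\nu},\nu)$ for a distribution $m$. Since $\cA$ is real and dilation invariant, the support of $\mu$ is invariant under multiplying $\nu$ by nonzero scalars. Hence there is a family $\cH$ of hyperplanes meeting $\Omega$ such that
\[
(x,\nu)\in\operatorname{supp}\mu\iff x+\nu^\perp\in\cH .
\]
A bounded function whose Fourier transform is supported at the origin is constant. So if two rules have the same $\mu$, the difference of their matrices $A$ does not depend on $z$, and the difference of the rules is additive.

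\medskip\noindent\textbf{Step 2: Every $H\in\cH$ contains $o$ and satisfies \eqref{eq:inv} with $t=0$.}
Differentiate the identity $u=\frac12|y|^2-\ip{x}{y}$, using (F3) and $\nabla u=-y$. We get $s(x)\xi(x)=0$ for $\Lambda$-almost every $x$, where $\xi(x)=y^*(x)-x$ and $y^*(x)\in\Phi(x)$. By \eqref{eq:density}, $a(x,\theta)\xi(x)=0$. The symmetry of $\partial_{\theta_k}a_{ij}$ turns this into $\xi(x)\cdot\nabla_\theta a(x,\cdot)=0$. Thus the Fourier transform of $a(x,\cdot)$ is supported in $\xi(x)^\perp$.

Suppose $\Phi(x_0)$ misses $x_0+\nu_0^\perp$. Since $\Phi$ is upper semicontinuous, $\ip{\xi(x)}{\nu}\ne0$ for $(x,\nu)$ near $(x_0,\nu_0)$, and so $\mu$ vanishes there. Therefore, if $H\in\cH$, then $\Phi(x)$ meets $H$ for every $x\in H\cap\Omega$. On $H^\circ$ this is \eqref{eq:inv} with $t=0$, and Lemma~\ref{lem:center} completes the step.

\medskip\noindent\textbf{Step 3: Zooming in.}
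Suppose all members of $\cH$ pass through a point of $\overline\Omega$, which we take as the origin. Put
\[
C=\bigcup_{k\ge1}k\Omega,\qquad u_*(x)=\max_{y\in\Far(0)}\big(-\ip{x}{y}\big).
\]
We construct a rule $f_*$ on the open cone $C$ with the following properties. Its values lie in $\Far(0)$, and hence on a sphere about the origin. Its function $u$ equals $u(0)+u_*$ on $C$. All members of its family $\cH$ contain the origin. Finally, $f-f_*$ is additive on $\Omega^2$.

The maps $f_k(x,z)=f(x/k,z/k)$ are uniformly bounded, and their derivatives in $x$ and in $z$ are semidefinite. So their variations are locally uniformly bounded, and a subsequence converges almost everywhere on $C^2$. Let $E_*$ be the set of $x\in C$ such that $x/k\in D$ for all large $k$; it has full measure. We define $f_*=\lim f_k$ on all of $E_*^2$ by taking limits along a fixed free ultrafilter on that subsequence.

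Put $u_k(x)=k(u(x/k)-u(0))$ and $U_k(x,z)=k(U(x/k,z/k)-u(0))$. Then $u_k\to u_*$. Fix $z\in E_*$. The functions $U_k(\cdot,z)$ are uniformly Lipschitz and equal $u_k$ at $z$, so they have a finite convex limit $U_*$, and $-f_*(x,z)\in\partial U_*(x)$. By Lemma~\ref{lem:summand}, $u_*-U_*$ is convex on $C$. It is also nonnegative and vanishes at $z$. Since $u_*$ is linear on rays, $U_*$ is affine on each ray of $C$. On the ray through $z$ it must equal $u_*$, so $U_*(0)=0$. Hence $U_*$ is positively homogeneous on $C$, which gives
\[
-\ip{x}{f_*(x,z)}=U_*(x)\ge-\ip{x}{f_*(x',z)}\qquad(x,x'\in E_*).
\]
Moreover, $U_k=k(\frac12|f_k|^2-u(0))-\ip{x}{f_k}$ stays bounded, so $f_*$ takes values in $\Far(0)\subset\overline C$. On a sphere about the origin, the displayed inequality is strategyproofness for the first agent. The second agent is symmetric. Thus $f_*$ is a rule, and taking $x=z$ identifies its function $u$.

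The measures $\cA_k$ associated with $f_k$ converge to $\cA_*$. They are dominated by $\nabla^2u_k\otimes d\theta$, and the $\nabla^2u_k$ have locally bounded mass. So their Fourier transforms converge too, that is, $k^{-1}\mu(x/k,\nu)\to\mu_*$. The distribution $m$ is supported where its first argument is zero, so locally it is a finite sum $\sum_{j}m_j(\nu)\delta^{(j)}$. Then
\[
k^{-1}\mu(x/k,\nu)=\sum_{j\ge0}k^j\,m_j(\nu)\,\delta^{(j)}(\ip{x}{\nu}).
\]
Convergence forces $m_j=0$ for $j\ge1$. Hence $\mu_*$ is supported in $\{\ip{x}{\nu}=0\}$ and equals $\mu$ over $\Omega$. By Step~1, $f-f_*$ is additive.

\medskip\noindent\textbf{Step 4: Finding an interior point at which to zoom.}
By Steps 2 and 3, applied at $o=0$, we may replace $f$ by $f_*$ and $\Omega$ by $C$. We have $u_*\ge0$, because $o\in\Phi(o)$ for the original rule. We claim that the members of $\cH$ have a common point in the open cone $C$. This is clear if $C=\R^d$ or $\cH=\emptyset$, so assume otherwise. Consider the convex cone $N=\{x\in C:u_*(x)=0\}$ and its span $W$.

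\emph{Every $H\in\cH$ meets $N$.} Fix $x_0\in H\cap C$ and $r>0$. By Step~2, the correspondence $x\mapsto x_0+r\pi_H\Phi(x)$ maps $x_0+r(H\cap\conv\overline R)\subset H\cap C$ into itself. A fixed point has the form $x=x_0+ry$ with $y\in\Phi(x)$, so
\[
0\le u_*(x)=-\ip{x}{y}=\ip{x}{x_0-x}/r .
\]
Hence $|x|\le|x_0|$ and $u_*(x)\le|x_0|^2/r$. As $r\to\infty$, a limit of these points lies in $x_0+\overline C\subset C$, and so in $H\cap N$.

It now suffices to show that every $H\in\cH$ contains $N$. Call $H$ \emph{bad} if it does not. By Step~2, $u_*$ has a subgradient parallel to $H$ at each point of $H\cap C$. Therefore
\begin{equation}\label{eq:proj}
x\in N,\ \pi_Hx\in C\ \Longrightarrow\ \pi_Hx\in N .
\end{equation}
If $H$ is bad, apply this to a point of $N\setminus H$ close to a point of $H\cap N$. It shows that the normal $e$ of $H$ lies in $W$. So all normals of members of $\cH$ lie in $W\cup W^\perp$, and those close to $e$ lie in $W$.

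We will use the following observation twice. Let $x_0\in H\cap C$, and suppose that near $(x_0,e)$ the support of $\mu$ lies in $\{\nu\in L\}$, for a subspace $L$. Then on every sufficiently small product neighborhood of $x_0$ in $L\times L^\perp$ there is a signed measure $\mu'$ such that
\begin{equation}\label{eq:obs}
\mu'\ne0,\qquad\mu'\text{ is invariant along }L^\perp,\qquad|\mu'|\le\text{const}\cdot\partial_e^2u_* .
\end{equation}
Indeed, $\mu$ has locally finite order, so it is annihilated near $(x_0,e)$ by all monomials of high degree in the $L^\perp$-coordinates of $\nu$. Multiplying $\mu$ by a suitable monomial gives $\tilde\mu\ne0$ that is annihilated by each of these coordinates. By \eqref{eq:mu}, $\ip{\nu}{e}\partial_b\tilde\mu=\ip{\nu}{b}\partial_e\tilde\mu=0$ for $b\in L^\perp$, the derivatives being in $x$. We obtain $\mu'$ by pairing $\tilde\mu$ with a suitable test function of $\nu$ supported near $e$. The bound follows from \eqref{eq:density} and $\mu=|\nu|^2\ip{\nu}{e}^{-2}e^T\widehat\cA e$.

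\emph{A bad $H$ misses $\relint N$.} Otherwise, apply \eqref{eq:obs} with $L=W$ at a point of $H\cap\relint N$. Test $|\mu'|$ against $\chi\otimes\eta_\epsilon$, where $\chi\ge0$ is smooth with small support in $\relint N$, and $\eta_\epsilon$ is an approximate identity on $W^\perp$. For a suitable $\chi$, the result is positive and independent of $\epsilon$. But it is at most a constant times $\int u_*\,(\partial_e^2\chi)\,\eta_\epsilon$, which tends to $0$ because $u_*$ vanishes on $N$.

\emph{There is no bad $H$.} If $H$ is bad, then $N$ lies in a closed half-space bounded by $H$. Apply \eqref{eq:proj} to a small ball in $\relint N$ close to a point of $H\cap N$. We obtain $x_0\in H\cap N$ near which $N$ coincides with a half-space of $W$ bounded by $H\cap W$. Any $H'\in\cH$ close to $H$ is bad too. So $\pi_{H'}$ maps a small half-ball of $N$ about $x_0$ into $N\setminus\relint N$, and therefore into $H$. This gives $H'\cap W=H\cap W$. Both normals lie in $W$, so $H'=H$.

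We can thus apply \eqref{eq:obs} at $x_0$ with $L=\R e$. The measure $\mu'$ is supported on $H$ and invariant along $H$, so it is a nonzero multiple of Lebesgue measure on $H$. Hence there is $t>0$ such that $\partial_eu_*$ jumps by at least $2t$ at almost every point of $H$ near $x_0$. At such points of $H^\circ$, condition \eqref{eq:inv} holds. By Lemma~\ref{lem:center} it holds at $x_0$. Since $x_0$ minimizes $u_*$, we have $0\in\Phi(x_0)$, and so $\pm te\in\Phi(x_0)$. Thus $u_*(x)\ge t|\ip{e}{x}|$ on $C$, and $N\subset H$. This contradiction proves the claim.

\medskip\noindent\textbf{Step 5: Opposite preferences.}
Zoom in again, at the common point found in Step~4. We may now assume that $\Omega=\R^d$ and that $|f|=\rho$ is constant. By \eqref{eq:menu}, $f$ is positively homogeneous of degree zero in each variable on $D^2$. If $d=1$, it depends only on two signs and is elementary. So let $d\ge2$.

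The tensor $T=D_xD_zf$ is symmetric. By homogeneity, its contractions with $x$ and with $z$ vanish. Consider lines $\ell(s)=p+sv$ and fix a sign $\pm$. For $s\ne t$, the vector $v$ is a linear combination of $\ell(s)$ and $\pm\ell(t)$. Hence $\partial_s\partial_t f(\ell(s),\pm\ell(t))=0$, as a distribution in $(p,v,s,t)$ on $\{s\ne t\}$. For intervals $[s,s']$ and $[t,t']$ with disjoint interiors, this gives
\begin{multline}\label{eq:rect}
f(\ell(s),\pm\ell(t))+f(\ell(s'),\pm\ell(t'))\\=f(\ell(s),\pm\ell(t'))+f(\ell(s'),\pm\ell(t)).
\end{multline}
The identity holds for almost all parameters, and so by continuity whenever all arguments lie in $D$. The four outcomes form a parallelogram on a sphere, which is a (possibly degenerate) rectangle.

Let $\pm q\in D$. Apply \eqref{eq:rect} with the plus sign to $\ell(s)=x+sq$ and the intervals $[0,k]$, $[-k,0]$, and let $k\to\infty$. Homogeneity and continuity give, for all $x\in D$,
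\begin{equation}\label{eq:opp}
f(x,-q)+f(q,x)=f(x,x)+f(q,-q).
\end{equation}
Put $P=f(x,-q)+f(q,z)-f(q,-q)$. For $\xi\in D$, strategyproofness and \eqref{eq:opp} give $-\ip{\xi}{P}\le-\ip{\xi}{f(\xi,\xi)}\le\rho|\xi|$. So $|P|\le\rho$. Expanding $|P|^2$, we obtain
\begin{equation}\label{eq:obtuse}
\ip{f(x,-q)-f(q,-q)}{f(q,z)-f(q,-q)}\le0\qquad(x,z\in D).
\end{equation}

Almost every line $\ell$ has the following property: at every point of $\ell\cup(-\ell)$, the set $\Phi$ is a point or a segment not orthogonal to $\ell$. Indeed, by (F2) and Fubini's theorem, for almost every direction the offending points form a set of zero $(d-1)$-dimensional measure. Fix such a line. The set $I=\{s:\pm\ell(s)\in D\}$ has countable complement, and the types along $\ell$ and $-\ell$ have one-sided limits everywhere. For $s,t\in I$ put $G(s,t)=f(\ell(s),-\ell(t))$, and for $s<t$ put
\[
\Delta(s,t)=G(s,t)+G(t,s)-G(s,s)-G(t,t).
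\]
By \eqref{eq:rect}, $\Delta(s,t)=\Delta(s,r)+\Delta(r,t)$ for $s<r<t$ in $I$.

\emph{There is a finite set $Z$ such that $\Delta(s,t)=0$ whenever $[s,t]$ misses $Z$.} Put $\alpha(s,t)=G(s,t)-G(s,s)$ and $\beta(s,t)=G(t,t)-G(s,t)$. For $s<s'\le t<t'$, further applications of \eqref{eq:rect} identify the sides of its rectangle as $\beta(s,s')$ and $\alpha(t,t')$. So these two vectors are orthogonal. The subspace $L(t)=\operatorname{span}\{\beta(s,s'):s<s'\le t\}$ increases with $t$, and so changes at most $d$ times. When $L(s)=L(t)$, we get $\alpha(s,t)\perp\beta(s,t)$. The same argument applies with the agents exchanged.

Write $a=G(s,s)$, $b=G(t,t)$, $c=G(s,t)$ and $c'=G(t,s)$. If $[s,t]$ misses a suitable finite set, we have shown that
\[
\ip{c-a}{c-b}=0,\qquad\ip{c'-a}{c'-b}=0 .
\]
Inequality \eqref{eq:obtuse}, with $q=\ell(s)$ and with $q=\ell(t)$, gives
\[
\ip{c-a}{c'-a}\le0,\qquad\ip{c-b}{c'-b}\le0 .
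\]
The four left sides add up to $|c+c'-a-b|^2$. Hence $\Delta(s,t)=0$.

It follows that $\Delta(s,t)$ is the sum of the limits $\Delta(r^-,r^+)$ over $r\in(s,t)$, finitely many of which are nonzero. If $\Phi(\ell(r))$ is a point, the limit is zero by Lemma~\ref{lem:types}. Otherwise, let $H$ be the perpendicular bisector of this segment. It contains $0$ and $\pm\ell(r)$, it is transversal to $\ell$, and $\ell(r)\in H^\circ$. The limit is the difference of the jumps of the first agent for the two sides of the second:
\[
\Delta(r^-,r^+)=\big(J_1(\ell(r),0)-J_1(\ell(r),1)\big)e .
\]
This vector does not depend on the orientation of $H$. It is zero unless $H$ is a mirror, and then it depends only on $H$, by Lemma~\ref{lem:vote}. Every crossing of $\ell$ with a mirror is of this kind, by \eqref{eq:inv}. So, for almost all $(x,q)$,
\[
f(x,-q)+f(q,-x)-f(x,-x)-f(q,-q)=\sum_H c_He_H\mathbf 1[H\text{ separates }x,q],
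\]
where $H$ runs over the mirrors. These are finitely many and contain the origin. Taking $q=-z$ shows that $f(x,z)+f(-z,-x)$ is elementary. By \eqref{eq:opp}, $f(-z,-x)+f(x,-z)$ is additive. Therefore $f(x,z)-f(x,-z)$ is elementary.

It remains to show that $f(x,z)+f(x,-z)$ is additive. The contraction of $T$ with $x$ vanishes, so $\cA(x,\theta)=A(x,\theta)$ and $\ip{x}{\nu}\mu=0$. Thus $\mu=m_0(\nu)\delta(\ip{x}{\nu})$, with $m_0$ homogeneous. Let $\chi$ be a smooth, radial, nonincreasing cutoff equal to $1$ near the origin. By dilation invariance of $\cA$, the pairing of $\mu$ with $\chi(\nu)-\chi(2\nu)$ is zero. This says that the Funk transform of $m_0$ vanishes. By (F4), $\mu$ is odd in $\nu$. By \eqref{eq:mu}, $A(x,z)+A(x,-z)$ is then independent of $z$, as required. This proves Proposition~\ref{prop:two}. \qed

\subsection{Any number of agents}

We return to a mechanism on $X$, with $\Omega$ the interior of $X$. Let $H_1,\dots,H_k$ be its mirrors, with the numbers $t_j$ and committees $\phi_j$ of Lemma~\ref{lem:vote}. By Lemma~\ref{lem:perp}, the $e_j$ are orthonormal and every combination of sides occurs in $\Omega$.

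In a committee, it cannot happen that one agent can force the result $1$ while one agent can force $0$: they would be the same agent, and she would be a dictator. So we can orient each mirror so that \emph{no agent can pass the vote alone}. On $D^n$ define
\[
g(\bx)=f(\bx)+2\sum_jt_j\phi_j(\bx)e_j .
\]

\noindent\textbf{The map $g$ is a sum of one-agent terms.}
Fix all agents but two in $D$. By Proposition~\ref{prop:two}, $g$ is elementary in the two remaining reports. Consider one term \eqref{eq:term}, and choose $p\in H^\circ$ on no other mirror and on no other hyperplane of the sum. Let both agents range over points tending to $p^0$ and $p^1$. The second difference of $g$ then tends to $c_He_H$. This limit is zero. If $H$ is a mirror, $g$ does not jump at $p$, by Lemma~\ref{lem:vote}. If it is not, the jump of one agent does not depend on the other. So $c_H=0$. By continuity, all second differences of $g$ in two distinct agents vanish on $D^n$. Hence $g(\bx)=c+\sum_ig_i(x_i)$.

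\medskip\noindent\textbf{Votes that pass are reflections.}
Fix a mirror and drop its index. We have $h(g)=h(f)+2t\phi$. Let $\phi(\sigma)=1$, and consider an agent $i$. With her ballot fixed at $\sigma_i$, the vote can pass and can also fail. So some agent $l\ne i$ is pivotal for suitable ballots of the rest. Place the rest accordingly, and let $l$ tend to a type $p^0$, where $p\in H^\circ$. In the limit $h(f)=t$, wherever agent $i$ is on side $\sigma_i$. Therefore $\ip{e}{g_i}$ is constant on that side.

It follows that $h(g)$ is constant on the profiles with ballots $\sigma$. Let these profiles tend to $(p^{\sigma_1},\dots,p^{\sigma_n})$. Lemma~\ref{lem:vote} shows that the constant is $t$. In particular, \eqref{eq:split} holds.

\medskip\noindent\textbf{The agents dictate orthogonal components.}
Fix $\bx_{-i}$. As a function of $z$, the product $\phi_j(z,\bx_{-i})h_j(z)$ is $0$, $h_j$ or $\max(h_j,0)$. By \eqref{eq:split} and \eqref{eq:menu}, the function $z\mapsto w(z,g(z,\bx_{-i}))$ is therefore Lipschitz, with gradient $-g(z,\bx_{-i})$ almost everywhere. Changing the report of another agent adds a constant vector $b$ to $g$. Comparing the two functions, we find that $\ip{g_i(z)}{b}$ is Lipschitz with zero gradient, and so is constant.

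Thus the subspaces $V_i$ spanned by the differences of values of $g_i$ are mutually orthogonal. After adjusting constants, $g_i$ takes values in $V_i$ and $c$ is orthogonal to every $V_i$. Let $M_i$ be the closure of $g_i(D)$. When all other agents are on side $0$ of every mirror, $f=g$ whatever agent $i$ reports. Strategyproofness then gives $g_i(z)\in\Far_{M_i}(z)$.

Finally, for each $z\in X\setminus D$ choose a sequence in $D$ tending to $z$ along which all $g_i$ and all ballots converge, and define them at $z$ by these limits. The required properties pass to the limit, and the outcomes stay in $X$. We obtain a mirror mechanism that equals $f$ on $D^n$. \qed

\section{Proof of Theorem~\ref{thm:special}}
\label{sec:special}

We use the representation just constructed.

\medskip\noindent\textbf{Anonymity:} By Lemma~\ref{lem:vote}, the committees of an anonymous mechanism are symmetric, so they are thresholds. Then $g$ is symmetric too. The subspaces $V_i$ are therefore equal and mutually orthogonal, so they are zero. Thus $g=c$ and $h_j(c)=t_j$, which describes a quota mechanism with center $c-\sum_jt_je_j$. Its vertices lie in $X$, because each is the outcome of a unanimous profile.

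\medskip\noindent\textbf{Group strategyproofness:} Suppose that agents $i\ne l$, located at $x$ and $z$, have two types each, and that the four outcomes form a rectangle. Let $\alpha$ be the side due to the switch of $i$, and $\beta$ the side due to the switch of $l$. Each agent is indifferent to her own switch. So the switch of $l$ changes $w(x,\cdot)$ by $\ip{z-x}{\beta}$, and the switch of $i$ changes $w(z,\cdot)$ by $\ip{x-z}{\alpha}$. If both numbers are nonzero, both agents strictly prefer one vertex to the opposite vertex. Nearby points of $D$ then give a manipulation. We find such a rectangle in three cases.

\emph{Case 1: there are at least two mirrors.} Use the rectangle from the proof of Lemma~\ref{lem:perp}, where $x\in H\setminus H'$ and $z\in H'\setminus H$.

\emph{Case 2: there is no mirror, and $V_i,V_l\ne0$ for two agents.} Some $x\in\Omega$ has two farthest points in $M_i$. Otherwise, with the other reports fixed, the outcome would extend to a continuous function $\psi:\Omega\to X$ of the report of $i$. Apply Brouwer's theorem to $x\mapsto\epsilon x_0+(1-\epsilon)\psi(x)$ on $\epsilon x_0+(1-\epsilon)X$, where $x_0\in\Omega$. It gives points with $|x-\psi(x)|$ arbitrarily small. Since $\psi(x)$ is farthest from $x$ in the menu, the menu would be a single point, contrary to $V_i\ne0$.

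Choose $z$ for agent $l$ in the same way. We get nonzero sides $\alpha\in V_i$ and $\beta\in V_l$. Moving $x$ slightly along $\beta$, and $z$ along $\alpha$, preserves both ties and makes both inner products nonzero.

\emph{Case 3: there is one mirror $H$, and $V_i\ne0$ for some agent.} Arrange the ballots so that some $l\ne i$ is pivotal when $i$ votes $1$, and give $l$ a type $z^0$ with $z\in H^\circ$. The vote then fails whatever $i$ reports. If $i$ is on side $1$, the outcome lies in $X\cap\{h=t\}$. So the argument of Case~2 applies within $X\cap\{h\ge0\}$, and gives a point $x\in\Omega$ on side $1$ with two farthest points in $M_i$. Their difference $\alpha$ is parallel to $H$, so we can choose $z\in H^\circ$ with $\ip{x-z}{\alpha}\ne0$. Also $\beta=-2te$ satisfies $\ip{z-x}{\beta}\ne0$.

If no case applies, then either there is no mirror and at most one $V_i$ is nonzero, or there is one mirror and $g$ is constant. \qed

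\section{Proof of Theorem~\ref{thm:reduction}}
\label{sec:reduction}

Apply Theorem~\ref{thm:main} to $f_n$, and let $D_n$ be its set $D$. Fix the at most $d$ agents with $V_i\ne0$ at points of $D_n$, and discard the votes that become constant. For reports in $D_n$, the remaining agents choose a vertex of a box in $X$, using one nonconstant monotone function $\phi_{j,n}$ for each direction. Let $q_{j,n}$ be the bias at which independent random ballots pass $\phi_{j,n}$ with probability $1/2$.

Along a subsequence, the number of directions is constant and the boxes and the $q_{j,n}$ converge. Ignore the directions whose lengths tend to zero. The limits define a quota mechanism. Let $\bar p$ be the corner opposite to $p$, or any point of $X$ if there is no prediction. When a quota is met exactly, let the vote follow the ballot of $\bar p$.

\medskip\noindent\textbf{Robustness:} Consider a profile of any size, with empirical distribution $P$, for which the quota mechanism returns $v$. For small $\delta>0$, the distribution $P'=(1-\delta)P+\delta\mathbf 1_{\bar p}$ leads to the same outcome. Move each atom of $P'$ by at most $\epsilon$ into the interior of $X$ and off the voting hyperplanes, keeping its ballots. This is possible because the vertices of the box lie in $X$ and realize all combinations of ballots strictly. For large $n$, each moved atom has arbitrarily close points in $D_n$ with the same ballots under $f_n$. Draw the remaining agents of $f_n$ independently from these points, with the weights of $P'$.

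Let $Y_j$ be the least number of ballots that must be changed for $\phi_{j,n}$ to agree with $v$. Changing one ballot changes $Y_j$ by at most one, so its variance is at most $n/4$ by the Efron--Stein inequality. At bias $q_{j,n}$ it vanishes with probability $1/2$, and so its mean is at most $\sqrt n$. The actual bias is at least $q_j$ if the vote should pass, and at most $q_j$ if it should fail. A monotone coupling gives
\[
\mathrm E[Y_j]\le\sqrt n+n|q_{j,n}-q_j|=o(n).
\]
Hence, after moving $o(n)$ agents to points of $D_n$ with the required ballots, we obtain profiles on which $f_n$ tends to $v$. By the law of large numbers, we can choose them so that the average welfare of every point is within $\epsilon+o(1)$ of its average welfare under $P'$. Letting $n\to\infty$, then $\epsilon\to0$, and then $\delta\to0$, shows that $v$ has ratio at most $\gamma$ for $P$.

\medskip\noindent\textbf{Consistency:} Suppose $p$ is optimal for $P$. Under $P'$ it beats every other corner by a positive margin. Welfare is convex, so it is maximized at a corner. For small $\epsilon$ and large $n$, the point $p$ is therefore optimal on the constructed profiles, and the same limits give the bound $\beta$. \qed

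\section{Proof of Theorem~\ref{thm:ratios}}
\label{sec:ratios}

\noindent\textbf{Lower bounds:} By Theorem~\ref{thm:reduction}, it suffices to consider a quota mechanism with finite ratio $\gamma$ for all $n$. Its box is not a point. Let $b$ be its center, and let $v$ be the outcome when every vote is split evenly. Put $\rho=|v-b|$ and $\bar v=2b-v$. Two agents at $v$ and $b+\epsilon(b-v)$ split every vote. Letting $\epsilon\to0$ gives
\begin{equation}\label{eq:lb}
\gamma\ge\frac{|y-v|+|y-b|}{\rho}\qquad\text{for all }y\in X .
\end{equation}
Taking $y=\bar v$ gives $\gamma\ge3$.

Realize the simplex as the convex hull of the standard basis of $\R^{d+1}$. Since $\ip{v}{\bar v}\ge0$, we have $\rho\le|b|$ and $4\rho^2\le1+|v|^2\le2$. Hence $1+|b|^2\ge3\rho^2$. Some vertex $y$ of the simplex has $\ip{y}{b}\le\frac1{d+1}$, and then $\ip{y}{v}\le\frac2{d+1}$. Therefore
\[
|y-v|^2\ge\big(1-\tfrac4{d+1}\big)4\rho^2,\qquad|y-b|^2\ge\big(1-\tfrac4{d+1}\big)3\rho^2,
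\]
and \eqref{eq:lb} gives the lower bound in (b).

\medskip\noindent\textbf{Upper bounds:} We use quota votes between two points. These are group strategyproof, since the agents who strictly prefer the loser already vote for it. Suppose $a$ wins, with at most $\kappa$ opponents per supporter. An opponent at $z$ has $|z-y|\le|z-a|+|a-y|$. So $SW(y,\bx)\le\gamma\,SW(a,\bx)$ holds for any $\gamma\ge1$ such that
\begin{equation}\label{eq:ub}
|x-y|+\kappa|a-y|\le\gamma|x-a|\qquad\text{for every supporter }x .
\end{equation}

For (a), let the center be $0$ and let $p$ be a farthest point, scaled so that $|p|=1$. Return $p$ if at least a fraction $\frac{1-\lambda}2$ of the agents weakly prefer it to $-p$, and return $-p$ otherwise. A supporter $x$ of the winner $a$ has $\ip{x}{a}\le0$. For $|y|\le1$, the Cauchy--Schwarz inequality gives
\begin{align*}
\tfrac13\big(|x-y|+|a-y|\big)^2&\le|x-y|^2+\tfrac12|a-y|^2\le|x|^2+2+|2x+a|\\
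&\le|x|^2+2+\sqrt{1+4|x|^2}\le3(1+|x|^2)\le3|x-a|^2 .
\end{align*}
Also $|a-y|\le2|x-a|$. So for $\kappa\ge1$, condition \eqref{eq:ub} holds with $\gamma=1+2\kappa$. Taking $\kappa=\frac{1+\lambda}{1-\lambda}$ gives the robustness bound, and $\lambda=0$ gives $\gamma^*(X)\le3$. For consistency only the case $a=-p$, $y=p$ matters. There we may take $\kappa=\frac{1-\lambda}{1+\lambda}$, and $|x-p|\le|x-a|$ gives $1+2\kappa=\frac{3-\lambda}{1+\lambda}$.

For (b), hold a majority vote between two vertices. A supporter $x$ of the winner $a$ has $s:=\ip{x}{a}\le\frac12$ and $|x|^2\ge2s^2$. Hence $1+|x|^2\ge3s$. For every vertex $y$ this gives $|x-y|^2\le1+|x|^2\le3|x-a|^2$, and we also have $|a-y|\le\sqrt2\le2|x-a|$. Some vertex is optimal, so \eqref{eq:ub} gives the ratio $2+\sqrt3$. \qed

\begin{remark}\label{rem:curve}
The curve in Theorem~\ref{thm:ratios}(a) is not optimal in general. A hypercube of even dimension has opposite corners $\pm a$ orthogonal to $p$. The majority vote between them is $3$-robust by the proof above. It is also $\sqrt{4+2\sqrt2}$-consistent, and this number is below $2.62$. Indeed, $|x-p|+|a-p|\le|x|+1+\sqrt2\le\sqrt{4+2\sqrt2}\,|x-a|$ for every supporter $x$.
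\end{remark}

\section{Related Work}
\label{sec:related}

Cheng, Yu and Zhang \cite{CYZ} introduced approximation mechanisms for an obnoxious facility, including the $3$-approximate majority vote on a segment. The one-dimensional characterization is due to Han and Du \cite{HD}, Ibara and Nagamochi \cite{IN}, and Feigenbaum and Sethuraman \cite{FS}, who also showed that $3$ is optimal there. Unlike ours, these characterizations also describe ties. Coordinatewise voting with predictions, and the biased quota used in Theorem~\ref{thm:ratios}(a), come from \cite{IB}.

The closest earlier results are those of \"Ozt\"urk, Peters and Storcken. They showed that Pareto optimal strategyproof mechanisms are dictatorial on a disc \cite{OPS13}. The same holds on a convex polygon, unless the points that are uniquely farthest from some location are exactly two, or are the four vertices of a rectangle \cite{OPS14}. They describe the first exception by committees and give an example for the second.

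For a desirable facility, the corresponding theory goes back to Moulin \cite{Mou}. Jia \cite{Jia} recently characterized the strategyproof mechanisms in $\R^d$ that are anonymous, unanimous, translation-equivariant and of bounded individual influence. Two of our tools have counterparts in that paper. Its continuity theorem moves two reports towards each other, compares derivatives with those on the diagonal, and then merges agents; Lemmas~\ref{lem:slide} and~\ref{lem:summand} use the same idea. Its anonymous extraction theorem is an analogue of Theorem~\ref{thm:reduction}, and also rests on sampling and concentration. Menus are the option sets of Barber\`a and Peleg \cite{BP}.

The form of Theorem~\ref{thm:main} recalls Gibbard's decomposition of randomized voting rules into unilateral and two-outcome rules \cite{Gib}. Chen and Wang \cite{CW} proved that unanimous strategyproof choice from a strictly convex frontier is dictatorial when all linear preferences are allowed. Our outcomes also lift to a strictly convex surface, by $y\mapsto(y,|y|^2)$. However, our agents have only a restricted set of linear preferences, containing no opposite pair, and Remark~\ref{rem:outside} shows that strict convexity then gives no such rigidity. Steps 1--4 of Proposition~\ref{prop:two} deal with this difference.

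\section{Conclusions and Open Problems}
\label{sec:conclusions}

Up to ties, deterministic strategyproof location of an obnoxious facility in a convex body consists of dictated components and at most $d$ binary votes. Several questions remain.
\begin{enumerate}[leftmargin=*]
\item Theorem~\ref{thm:reduction} makes the limiting tradeoff on a hypercube an optimization over finitely many parameters. Which boxes and quotas solve it for $d\ge2$? By Remark~\ref{rem:curve}, the curve of \cite{IB} is not the answer in general.
\item What is the supremum of $\gamma^*(X)$ over convex bodies? It is at least $2+\sqrt3$.
\item Is $\gamma^*(X)$ always attained by a vote between two points, so that group strategyproofness costs nothing?
\item How can a strategyproof mechanism behave on the null set that Theorem~\ref{thm:main} excludes?
\end{enumerate}

\end{document}
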